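# A Constrained Quadratic-Program-based Controller for Deadlock-Free Trajectory Tracking of Unicycle Robots with Order-Optimal Ultimate Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tariq, Ali and Akhtar relaxed dynamic feedback linearization (DFL) of the unicycle into a quadratic program (QP). They stated that the tracking error is uniformly ultimately bounded if the speed and the reference acceleration are bounded and a deadlock set is never met. We show that the acceleration bound $Y$ alone suffices for a modified QP with a steering constraint and one bit of memory. The controller respects any prescribed turning-rate limit $\Omega$ and works from every initial state. With suitable parameters, its ultimate position and velocity errors are $O(Y/\Omega^2)$ and $O(Y/\Omega)$, whatever the reference speed. No causal controller with the same turning limit improves these worst-case orders. For the filtered error $\dot{\mathbf e}+k\mathbf e$ with $0\le k<\Omega/\pi$, the optimal bound lies between $\pi Y/(2(\Omega+\pi k))$ and $\pi Y/(2(\Omega-\pi k))$. For references whose speed is also bounded, we determine the best ultimate bound achievable by locally Lipschitz feedback with unrestricted inputs, and we enforce speed and acceleration limits under explicit margins.

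## I. INTRODUCTION

A unicycle-type robot cannot move sideways, so Cartesian tracking is hardest when the reference stops and leaves in a new direction. Dynamic feedback linearization (DFL) reduces the position dynamics to double integrators, but only at nonzero speed [2].

Tariq, Ali and Akhtar [1] replace the DFL equation by a relaxed quadratic program (QP) with a locally Lipschitz solution. Their main theorem [1, Thm. 3] states that the position and velocity errors are uniformly ultimately bounded. It assumes bounded speed, bounded reference acceleration, and that the closed loop never meets a deadlock set. The estimate in its proof holds only while the speed stays away from zero, and we show below that excluding the deadlock set does not give a uniform convergence time. Input constraints are left open in [1].

Other designs divide roughly into exact and practical ones. Exact tracking is available for suitably persistent references generated by a unicycle [3], and for references of positive speed [4]. Continuous stabilization of all feasible state trajectories by one feedback is obstructed [5]. Look-ahead points [6], [7] and transverse functions [8] make the position error small for general references, at the price of fast turning. Recent work treats transversal crossings of decoupling singularities [9] and practical tracking with pivoted actuators [10]. To our knowledge, the closest guarantee for general references is that of look-ahead control. For reference speeds up to $V$ and turning rates up to $\Omega$, it gives a position error of order $V/\Omega$ and a velocity error of order $V$.

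This leads to the following question: *How accurately can a unicycle with a limited turning rate track every reference of bounded acceleration, and can a DFL-based QP reach that accuracy?*

We propose a QP that forces a full-rate turn whenever the commanded velocity has a lateral component above a threshold. A binary gear variable selects the direction of the turn. Several ingredients are borrowed. The slack formulation is from [1], scheduled damping near a singularity is from [11], and hysteresis as a remedy for topological obstructions is used as in [12]. Our lower bounds adapt the evader's strategy in the lady-in-the-lake game [13] and a topological argument in the spirit of [14]. For references with acceleration at most $Y$, the contributions are:

1. global exponential convergence to an explicit ultimate bound with $|\omega|\le\Omega$, without speed or deadlock assumptions (Theorem 4);
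2. lower bounds for all causal controllers with $|\omega|\le\Omega$, which match in order, and match in the leading constant $\pi/2$ for the filtered error (Theorem 7 and Corollary 8);
3. for bounded reference speed, a memoryless Lipschitz version that needs no deadlock assumption and approaches the best ultimate bound of that class when $\Omega$ may be large (Theorems 5 and 9);
4. for bounded reference speed and explicit actuator margins, a version that also limits speed and acceleration (Theorem 6).

## II. Notation and Background

### A. Notation

The Euclidean norm is $\|\cdot\|$. For $s_-\le s_+$, let $\operatorname{clip}(s;s_-,s_+)$ be the point of $[s_-,s_+]$ nearest to $s$, and let $\operatorname{sat}(s)=\operatorname{clip}(s;-1,1)$. A reference is a curve $\mathbf y_{\rm ref}\in C^2([0,\infty);\mathbb R^2)$. We write $\mathbf w=\dot{\mathbf y}_{\rm ref}$ and $r=(\mathbf y_{\rm ref},\mathbf w,\dot{\mathbf w})$. Upper and lower limits are taken as $t\to\infty$. For a turning limit $\Omega>0$, the duration of a quarter turn is
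$$\tau=\frac{\pi}{2\Omega}.$$

### B. Preliminaries

Consider a plant with state $\mathbf x$, input $\mathbf u$ and tracking error $\boldsymbol\xi$.

**Definition 1** (cf. [15]). The error is *uniformly ultimately bounded (UUB) with bound $b$* if solutions exist for all forward time and, for each $c>0$, there is $T$ independent of $t_0\ge0$ such that $\|\boldsymbol\xi(t_0)\|\le c$ implies $\|\boldsymbol\xi(t)\|\le b$ for $t\ge t_0+T$.

**Definition 2.** A *Lipschitz feedback* is a locally Lipschitz law $\mathbf u=\kappa(\mathbf x,r)$. A *causal controller* is any rule that, for a fixed initial state, assigns to each reference a solution on $[0,\infty)$ whose restriction to $[0,t]$ depends only on the reference on $[0,t]$.

### C. Background of DFL for the Unicycle Robot

The extended unicycle has state $\mathbf x=(\mathbf y,\theta,v)\in\mathbb R^2\times\mathbb S^1\times\mathbb R$, input $\mathbf u=(\omega,a)$, and dynamics
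$$\dot{\mathbf y}=v\,\mathbf n_\parallel,\qquad \dot\theta=\omega,\qquad \dot v=a. \tag{1}$$
Here $\mathbf n_\parallel=(\cos\theta,\sin\theta)$, and we let $\mathbf n_\perp=(-\sin\theta,\cos\theta)$. For $\mathbf c\in\mathbb R^2$, put $c_\parallel=\mathbf n_\parallel^\top\mathbf c$ and $c_\perp=\mathbf n_\perp^\top\mathbf c$. A dot on such a component denotes the derivative of the scalar.

Let $\mathbf e=\mathbf y-\mathbf y_{\rm ref}$ and $\boldsymbol\xi=(\mathbf e,\dot{\mathbf e})$. We have $\ddot{\mathbf y}=D(\mathbf x)\mathbf u:=a\mathbf n_\parallel+v\omega\mathbf n_\perp$. DFL solves
$$D(\mathbf x)\mathbf u=\boldsymbol\eta,\qquad \boldsymbol\eta=\dot{\mathbf w}-K_d\dot{\mathbf e}-K_p\mathbf e, \tag{2}$$
with positive definite gains. This equation is singular at $v=0$.

## III. Problem Formulation

Solving the relaxed QP of [1], with its positive parameters $p,q_\omega,q_a,\epsilon_a,l$, gives
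$$\omega=\frac{p\,v\,\eta_\perp}{q_\omega+pv^2},\qquad a=\frac{\varphi}{q_a+p},\qquad \varphi=p\eta_\parallel+\epsilon_a\Big(\frac{\eta_\parallel^3}{\eta_\parallel^2+l^2}+\frac{\eta_\perp^3}{\eta_\perp^2+l^2}\Big). \tag{3}$$
Its deadlock set is $\mathcal Z=\{v=0,\ \boldsymbol\eta\ne\mathbf 0,\ \varphi=0\}$. Avoiding $\mathcal Z$ does not provide the time $T$ of Definition 1.

**Proposition 1.** *Let $\mathbf y_{\rm ref}\equiv\mathbf 0$. For all $b,T,v_{\max}>0$, some solution of (1), (3) never meets $\mathcal Z$ and satisfies $|v|\le v_{\max}$ and $b<\|\boldsymbol\xi\|<b+2$ on $[0,T]$.*

*Proof.* Fix $\mathbf y$ with $\|\mathbf y\|=b+1$, and let $v=0$. Replacing $\theta$ by $\theta+\pi$ changes the sign of $\varphi$, so some heading gives a point of $\mathcal Z$. For this reference, every point of $\mathcal Z$ is an equilibrium. Perturb the chosen point by a small speed $v\ne0$. By uniqueness, the resulting solution never reaches an equilibrium. By continuous dependence, it stays as close as we wish to the chosen point on $[0,T]$. ∎

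We therefore change the QP. Fix parameters
$$\Omega>0,\qquad 0<k<\Omega/\pi,\qquad \lambda>0,\qquad \mu>0,$$
and take $K_p=k\lambda I_2$ and $K_d=(k+\lambda)I_2$. Define the commanded velocity, its derivative, and the filtered error by
$$\mathbf z=\mathbf w-k\mathbf e,\qquad \boldsymbol\beta=\dot{\mathbf z}=\dot{\mathbf w}-k\dot{\mathbf e},\qquad \mathbf f=\dot{\mathbf y}-\mathbf z=\dot{\mathbf e}+k\mathbf e. \tag{4}$$
These are smooth functions of $(\mathbf x,r)$, and $\boldsymbol\eta=\boldsymbol\beta-\lambda\mathbf f$. In the body frame,
$$f_\parallel=v-z_\parallel,\quad f_\perp=-z_\perp,\quad \dot z_\parallel=\omega z_\perp+\beta_\parallel,\quad \dot z_\perp=-\omega z_\parallel+\beta_\perp. \tag{5}$$

Given a *gear* $\sigma\in\{-1,1\}$, the proposed QP is
$$
\begin{aligned}
\min_{\mathbf u,\boldsymbol\delta\in\mathbb R^2}\quad&\tfrac12\max\{0,\mu^2-v^2\}\,\omega^2+\tfrac12\|\boldsymbol\delta\|^2\\
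\text{s.t.}\quad&D(\mathbf x)\mathbf u=\boldsymbol\eta+z_\perp\omega\,\mathbf n_\parallel+\boldsymbol\delta,\\
&\ell_-\le\sigma\omega\le\ell_+,
\end{aligned} \tag{6}
$$
where $\ell_\pm=\Omega\operatorname{sat}(4z_\perp/\mu\pm3)$. For $|z_\perp|\le\mu/2$, the last constraint is just $|\omega|\le\Omega$. For larger lateral commands it forces a turn:
$$|z_\perp|\ge\mu\quad\Longrightarrow\quad\omega=\sigma\,\Omega\operatorname{sgn}z_\perp. \tag{7}$$
The gear is updated, also at the initial time, by the rule
$$\text{replace }\sigma\text{ by }-\sigma\text{ whenever }\sigma z_\parallel\le-\mu. \tag{8}$$
Thus $\sigma z_\parallel>-\mu$ between gear changes.

**Assumption 1.** There is $Y>0$ with $\|\dot{\mathbf w}(t)\|\le Y$ for all $t\ge0$.

**Assumption 2** (used only where stated). There is $V>0$ with $\|\mathbf w(t)\|\le V$ for all $t\ge0$.

*Remark 1.* Assumption 2 is implicit in [1, Thm. 3], since bounded $v$ and bounded $\dot{\mathbf e}$ imply bounded $\mathbf w$.

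**Problem 1.** Under Assumption 1, find a time-invariant controller for (1) such that

- **P1.1** it is locally Lipschitz between isolated switches, and $|\omega|\le\Omega$;
- **P1.2** $\boldsymbol\xi$ is UUB;
- **P1.3** its ultimate bounds on $\mathbf e$ and $\dot{\mathbf e}$ are optimal, up to absolute constants, among causal controllers with $|\omega|\le\Omega$.

## IV. Constrained DFL-QP-based Controller

We first solve the QP and establish P1.1.

**Theorem 2.** *The QP (6) has a unique solution, with*
$$\omega=\sigma\operatorname{clip}\Big(\frac{\sigma v\eta_\perp}{\max\{v^2,\mu^2\}};\ell_-,\ell_+\Big),\qquad a=\eta_\parallel+z_\perp\omega. \tag{9}$$
*For each gear, (9) is a Lipschitz feedback with $|\omega|\le\Omega$. With a fixed gear or with rule (8), the closed loop has a unique solution for all forward time, with finitely many gear changes in each bounded interval. Along it,*
$$\dot f_\parallel=-\lambda f_\parallel. \tag{10}$$

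*Proof.* The equality constraint gives $\delta_\parallel=a-\eta_\parallel-z_\perp\omega$ and $\delta_\perp=v\omega-\eta_\perp$. Minimizing over $a$ gives $\delta_\parallel=0$. Up to a constant, the remaining cost is $\frac12\max\{v^2,\mu^2\}\omega^2-v\eta_\perp\omega$, which yields (9). Clipping is Lipschitz in its three arguments, so (9) is locally Lipschitz.

On a bounded time interval, $|a|\le\|\boldsymbol\eta\|+\Omega\|\mathbf z\|$ grows at most linearly in $(\mathbf y,v)$, in either gear. By Gronwall's inequality the state is bounded there, and hence so is $\dot z_\parallel$. Between consecutive gear changes $z_\parallel$ moves by at least $2\mu$, so the changes cannot accumulate. Finally, (5) and (9) give $\dot f_\parallel=\eta_\parallel-\beta_\parallel=-\lambda f_\parallel$. ∎

The next lemma is the key step. It bounds the lateral command after one quarter turn, at any speed and from any initial state.

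**Lemma 3.** *Consider a solution of (1), (8), (9) starting at $t_0$. Let $B(t)$ be the maximum of $\|\boldsymbol\beta\|$ on $I=[\max\{t_0,t-\tau\},t]$. For $t\ge t_0+\tau$,*
$$|z_\perp(t)|\le\tau B(t)+2\mu. \tag{11}$$
*For $t_0\le t<t_0+\tau$, (11) holds with $|z_\perp(t_0)|$ added to the right side.*

*Proof.* We may assume $t>t_0$ and $|z_\perp(t)|>\mu$. Write $B=B(t)$. Let $t_1<t$ be the least point of $I$ such that, on $(t_1,t)$, the gear is constant and $|z_\perp|>\mu$. Denote this gear by $\sigma$ and the sign of $z_\perp$ by $\varsigma$.

By (7), $\omega=\sigma\varsigma\Omega$ on $(t_1,t)$. With $\phi=\Omega(t-t_1)\in(0,\pi/2]$,
$$\mathbf n_\perp(t)=\cos\phi\;\mathbf n_\perp(t_1)-\sigma\varsigma\sin\phi\;\mathbf n_\parallel(t_1).$$
Since $\|\mathbf z(t)-\mathbf z(t_1)\|\le B\phi/\Omega$ and $\sigma z_\parallel(t_1)\ge-\mu$, we obtain
$$
\begin{aligned}
|z_\perp(t)|&\le|z_\perp(t_1)|\cos\phi-\sigma z_\parallel(t_1)\sin\phi+B\phi/\Omega\\
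&\le|z_\perp(t_1)|\cos\phi+\mu+B\phi/\Omega.
\end{aligned} \tag{12}
$$
If $t_1=t-\tau$, then $\cos\phi=0$ and (11) follows. If $t_1=t_0>t-\tau$, then (12) gives the second claim.

Otherwise $t_1$ is interior to $I$. By minimality, either $|z_\perp(t_1)|=\mu$, or $|z_\perp(t_1)|>\mu$ and the gear changes at $t_1$. In the second case the previous gear is $-\sigma$, and $-\sigma z_\parallel$ reaches $-\mu$ from above at $t_1$. Its left derivative is therefore nonpositive. By (5) and (7), that derivative is $\Omega|z_\perp(t_1)|-\sigma\beta_\parallel(t_1)$, so $|z_\perp(t_1)|\le B/\Omega$.

In both cases $|z_\perp(t_1)|\le\mu+B/\Omega$. Substituting in (12) and using $\phi+\cos\phi\le\pi/2$ proves (11). ∎

We now state the main result. Define
$$S=\frac{\pi Y+4\mu\Omega}{2(\Omega-\pi k)},\qquad\text{so that}\qquad S=\tau(Y+2kS)+2\mu. \tag{13}$$

**Theorem 4.** *Let Assumption 1 hold. There are $C,\gamma>0$, depending only on $k,\lambda,\Omega$, such that every solution of (1), (8), (9) satisfies*
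$$\max\big\{\|\mathbf f(t)\|,\ k\|\mathbf e(t)\|,\ \tfrac12\|\dot{\mathbf e}(t)\|\big\}\le S+C\|\boldsymbol\xi(t_0)\|e^{-\gamma(t-t_0)} \tag{14}$$
*for $t\ge t_0$. Hence $\boldsymbol\xi$ is UUB with any bound $b>S\sqrt{4+k^{-2}}$. If in addition $\liminf\|\mathbf w\|>3S$, then $\boldsymbol\xi\to\mathbf 0$ exponentially and $\boldsymbol\delta=\mathbf 0$ after a finite time.*

*Proof.* We close the loop around Lemma 3 by a small-gain argument. Shift time so that $t_0=0$. Since $2k\tau<1$, there is $\gamma\in(0,\min\{k,\lambda\})$ with
$$\vartheta:=k\tau e^{\gamma\tau}\Big(1+\frac{k}{k-\gamma}\Big)<1.$$
Fix $T>0$, and let $N\ge0$ be the least number such that $\|\mathbf f(t)\|\le S+Ne^{-\gamma t}$ on $[0,T]$. Integrating $\dot{\mathbf e}=-k\mathbf e+\mathbf f$ gives, on $[0,T]$,
$$k\|\mathbf e(t)\|\le S+\Big(k\|\mathbf e(0)\|+\frac{kN}{k-\gamma}\Big)e^{-\gamma t},\qquad \|\dot{\mathbf e}(t)\|\le2S+N'e^{-\gamma t}, \tag{15}$$
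where $N'=k\|\mathbf e(0)\|+\big(1+\frac k{k-\gamma}\big)N$. By (4),
$$B(t)\le Y+2kS+ke^{\gamma\tau}N'e^{-\gamma t}.$$
Now $\|\mathbf f\|\le|f_\parallel|+|z_\perp|$. Thus (10), Lemma 3 and (13) yield
$$\|\mathbf f(t)\|\le S+\big[(1+e^{\gamma\tau})\|\mathbf f(0)\|+k\tau e^{\gamma\tau}N'\big]e^{-\gamma t}.$$
By minimality of $N$,
$$(1-\vartheta)N\le(1+e^{\gamma\tau})\|\mathbf f(0)\|+k^2\tau e^{\gamma\tau}\|\mathbf e(0)\|.$$
This bound is independent of $T$. Together with (15), it proves (14).

Suppose now that $\liminf\|\mathbf w\|>3S$. We have $|v|\ge\|\mathbf w\|-\|\dot{\mathbf e}\|$, and $Y+2kS<2\Omega S/\pi$ by (13). Hence, for all large $t$,
$$|v|\ge S\ge2\mu,\qquad |f_\parallel|\le\mu,\qquad \|\boldsymbol\beta\|\le2\Omega S/\pi.$$
Then $z_\parallel=v-f_\parallel$ has the sign of $v$ and $|z_\parallel|\ge\mu$, so (8) gives $\sigma=\operatorname{sgn}v$. By (9),
$$v\omega=\operatorname{clip}(\eta_\perp;|v|\ell_-,|v|\ell_+),\qquad \eta_\perp=\beta_\perp+\lambda z_\perp.$$
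If $z_\perp>0$, then $\ell_+=\Omega$ and $v\omega\ge\min\{\eta_\perp,\Omega S\}$. The case $z_\perp<0$ is symmetric. Since $\dot z_\perp=\beta_\perp-v\omega+\omega f_\parallel$, almost everywhere
$$\tfrac{d}{dt}|z_\perp|\le-\min\{\lambda|z_\perp|,\,(1-2/\pi)\Omega S\}+\Omega|f_\parallel|.$$
As $z_\perp$ is bounded, the minimum is at least a positive constant times $|z_\perp|$. So $z_\perp$, $\mathbf f$ and $\boldsymbol\xi$ decay exponentially. Eventually $|z_\perp|\le\mu/2$ and $|\eta_\perp|\le\Omega|v|$, and then $\boldsymbol\delta=\mathbf 0$. ∎

*Remark 2.* This proves P1.2, and the controller does not need to know $Y$. For $k=\Omega/(2\pi)$ we have $S=\pi Y/\Omega+4\mu$. As $\mu\to0$, the ultimate bounds on $\|\mathbf e\|$ and $\|\dot{\mathbf e}\|$ then tend to $2\pi^2Y/\Omega^2$ and $2\pi Y/\Omega$.

The problem posed in [1] asks for a Lipschitz feedback. Freezing the gear solves it without a deadlock assumption.

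**Theorem 5.** *Let Assumptions 1 and 2 hold, fix $\sigma\equiv1$, and set*
$$\rho=\frac{3V}{\Omega}+\frac{3Y}{k\Omega}+\frac{6\mu}{k}.$$
*There are $C,\gamma>0$, depending only on $k,\lambda$, such that every solution of (1), (9) satisfies*
$$\|\mathbf e(t)\|\le\rho+E(t),\qquad \|\dot{\mathbf e}(t)\|\le\|\mathbf w(t)\|+k\rho+E(t),$$
*where $E(t)=C\|\boldsymbol\xi(t_0)\|e^{-\gamma(t-t_0)}$. Hence $\boldsymbol\xi$ is UUB with any bound $b>\limsup\|\mathbf w\|+(1+k)\rho$.*

*Proof.* Let $U=\|\mathbf e\|+(V-z_\parallel)/\Omega$. Since $z_\parallel=w_\parallel-ke_\parallel$ and $k/\Omega<1/3$,
$$\tfrac23\|\mathbf e\|\le U\le\tfrac43\|\mathbf e\|+2V/\Omega.$$
By (7) and $|\omega|\le\Omega$, we have $\omega z_\perp\ge\Omega|z_\perp|-2\Omega\mu$. Moreover, almost everywhere,
$$\tfrac d{dt}\|\mathbf e\|\le-k\|\mathbf e\|+|f_\parallel|+|z_\perp|,\qquad |\beta_\parallel|\le Y+k|f_\parallel|+k^2\|\mathbf e\|.$$
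When we differentiate $U$ using (5), the terms in $|z_\perp|$ cancel:
$$\dot U\le-\tfrac{2k}3\|\mathbf e\|+\frac Y\Omega+2\mu+\tfrac43|f_\parallel|\le-\frac k2\Big(U-\frac{2\rho}3\Big)+\tfrac43|f_\parallel|.$$
Also $U(t_0)-2\rho/3\le\frac43\|\mathbf e(t_0)\|$. Comparison and (10) give the bound on $\mathbf e$, with $\gamma=\frac12\min\{k/2,\lambda\}$. The bound on $\dot{\mathbf e}$ follows from $\dot{\mathbf e}=(f_\parallel-ke_\parallel)\mathbf n_\parallel-w_\perp\mathbf n_\perp$. ∎

Finally, we return to rule (8) and add the limits $|v|\le v_{\max}$ and $|a|\le a_{\max}$. Suppose that
$$V+\frac{\pi Y}{2\Omega}<v_{\max},\qquad \Big(1+\frac\pi2\Big)Y<a_{\max}. \tag{16}$$
Put $\bar B=Y+2kv_{\max}$ and $\nu=\tau\bar B+3\mu$. By (16), all sufficiently small $k,\mu$ satisfy
$$V+\nu+2\mu\le v_{\max},\qquad \bar B+\Omega\nu\le a_{\max}. \tag{17}$$
Take a smooth function $\chi$ on $[0,\infty)$ with $\chi(s)=s$ on $[0,\nu]$, $0\le\chi'\le1$ and $\chi\le\nu+\mu$. The map $\Pi(\mathbf c)=\chi(\|\mathbf c\|)\mathbf c/\|\mathbf c\|$, with $\Pi(\mathbf 0)=\mathbf 0$, is smooth and 1-Lipschitz. Replace $\mathbf z$ by $\mathbf w-\Pi(k\mathbf e)$, and keep the definitions $\boldsymbol\beta=\dot{\mathbf z}$, $\mathbf f=\dot{\mathbf y}-\mathbf z$ and $\boldsymbol\eta=\boldsymbol\beta-\lambda\mathbf f$. Use $\omega$ from (9), together with
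$$a=\operatorname{clip}(\eta_\parallel+z_\perp\omega;\,a_-,a_+),\qquad a_\pm=a_{\max}\operatorname{sat}\Big(\frac{\pm v_{\max}-v}{\mu}\Big). \tag{18}$$

**Theorem 6.** *Let Assumptions 1 and 2 and condition (17) hold, and let $|v(t_0)|\le v_{\max}$. The modified controller keeps $|v|\le v_{\max}$, $|\omega|\le\Omega$ and $|a|\le a_{\max}$. After a delay bounded in terms of $\|\boldsymbol\xi(t_0)\|$ and the parameters, (14) holds from the new initial time, with the same $S$ and different $C,\gamma$.*

*Proof.* Solutions exist as in Theorem 2. By (18), $a\le0$ when $v\ge v_{\max}$ and $a\ge0$ when $v\le-v_{\max}$. So all three limits hold. Consequently,
$$\|\dot{\mathbf e}\|\le2v_{\max},\qquad \|\boldsymbol\beta\|\le\bar B,\qquad \|\mathbf z\|\le v_{\max}-\mu.$$
The proof of Lemma 3 uses only (5), (7) and (8), which remain valid. For $t\ge t_0+\tau$ it gives $|z_\perp|\le\nu-\mu$, and hence $|\dot z_\parallel|\le a_{\max}-\Omega\mu$ by (5) and (17).

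The first argument in (18) equals $\dot z_\parallel-\lambda f_\parallel$. If $f_\parallel>0$, then $v>z_\parallel\ge-v_{\max}+\mu$, so $a_-=-a_{\max}$. For $t\ge t_0+\tau$ it follows that $\dot f_\parallel\le-\min\{\lambda f_\parallel,\Omega\mu\}$. The case $f_\parallel<0$ is symmetric. Since $|f_\parallel|\le2v_{\max}$, it decays exponentially at rate $\lambda'=\min\{\lambda,\Omega\mu/(2v_{\max})\}$.

After a fixed delay, therefore, $\|\mathbf f\|\le\nu-\mu/2$. From then on, $\dot{\mathbf e}=-\Pi(k\mathbf e)+\mathbf f$ gives $\frac d{dt}\|\mathbf e\|\le-\mu/2$ whenever $k\|\mathbf e\|\ge\nu$. Thus $k\|\mathbf e\|\le\nu$ holds forever after a delay bounded in terms of $\|\boldsymbol\xi(t_0)\|$. In that region (4) holds again, and the proof of (14) applies with $\lambda'$ in place of $\lambda$. ∎

## V. Limits of Performance

Every motion of (1) satisfies $\mathbf n_\perp^\top\dot{\mathbf e}=-w_\perp$, and therefore
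$$\|\dot{\mathbf e}\|\ge|w_\perp|,\qquad \dot e_\perp=-\omega e_\parallel-w_\perp. \tag{19}$$
Suppose that $|\omega|\le\Omega$ and that $\mathbf w(t_*+s)=g(s)\mathbf n_\perp(t_*)$ with $g\ge0$ for $s\in[0,\tau]$. Then $w_\perp(t_*+s)\ge g(s)\cos\Omega s$, and integrating (19) gives
$$\int_0^\tau g(s)\cos\Omega s\,ds\le\Big(2+\frac\pi2\Big)\max_{[t_*,t_*+\tau]}\|\mathbf e\|. \tag{20}$$

### A. Arbitrary Causal Controllers

**Theorem 7.** *Consider any causal controller with $|\omega|\le\Omega$, with no limit on $v$ or $a$.*

*(a) For every $k\ge0$ and $0<S_0<\frac{\pi Y}{2(\Omega+\pi k)}$, some smooth reference satisfying Assumption 1 gives $\limsup\|\dot{\mathbf e}+k\mathbf e\|\ge S_0$.*

*(b) Some smooth reference satisfying Assumption 1 gives $\limsup\|\mathbf e\|\ge Y/(7\Omega^2)$.*

*Proof of (a).* As in [13], the commanded velocity will circle faster than the robot can turn and then escape along tangent lines.

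The hypothesis on $S_0$ allows us to choose $R>2S_0/\pi$ and $\epsilon\in(0,1)$ with
$$(1+\epsilon)R\Omega+2kS_0<Y. \tag{21}$$
Let $\Delta=\pi/(2m)$ and $\varrho=2kS_0\Delta/\Omega$, where the integer $m$ is so large that
$$\pi R/2-4R\Delta-\varrho>S_0. \tag{22}$$
Put $t_j=j\Delta/\Omega$. The heading changes by at most $\Delta$ between consecutive times $t_j$.

*Construction of the reference.* We set $\mathbf y_{\rm ref}(0)=\mathbf 0$ and $\mathbf w(t_j)=\boldsymbol\zeta_j+\mathbf c_j$, where
$$\|\boldsymbol\zeta_{j+1}-\boldsymbol\zeta_j\|\le(1+\epsilon)R\Delta,\qquad \|\mathbf c_{j+1}-\mathbf c_j\|\le\varrho.$$
By the strict inequality (21), consecutive values of $\mathbf w$ can be joined smoothly, with $\mathbf w$ constant near each $t_j$ and $\|\dot{\mathbf w}\|\le Y$. The values with index $j+1$ will depend only on the motion up to $t_j$. By causality, this recursion defines a reference.

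Let $\mathbf c_0=\mathbf 0$, and let $\mathbf c_{j+1}$ be the point nearest to $k\mathbf e(t_j)$ within distance $\varrho$ of $\mathbf c_j$. Let $\|\boldsymbol\zeta_0\|=R$. Using real lifts of the angles, put
$$\psi_j=\arg\boldsymbol\zeta_j-\theta(t_j),\qquad d_j=\operatorname{dist}(\psi_j,\pi\mathbb Z)\in[0,\pi/2].$$
The sequence $\boldsymbol\zeta_j$ repeats three stages forever.

*Stage 1.* Rotate $\boldsymbol\zeta_j$ by $(1+\epsilon)\Delta$ per step until $d_j\ge\pi/2-2\Delta$. The increments of $\psi_j$ lie in $[\epsilon\Delta,3\Delta]$, so this takes finitely many steps.

*Stage 2.* Number the next $m$ steps by $i=0,\dots,m-1$. Let $\|\boldsymbol\zeta_i\|=R\sqrt{1+i^2\Delta^2}$ for $0\le i\le m$, and in step $i$ change the argument by $\pm\phi_i$, where
$$\phi_i=\arctan((i+1)\Delta)-\arctan(i\Delta)\in(0,\Delta].$$
For either sign, the step is congruent to the one from $R(1,i\Delta)$ to $R(1,(i+1)\Delta)$, so its length is $R\Delta$. Choose the sign for which $\pm\psi_i\equiv d_i\pmod\pi$. Modulo $\pi$, the angle $\pm\psi_{i+1}$ is then within $\Delta$ of $d_i+\phi_i$. Since $\operatorname{dist}(s,\pi\mathbb Z)\ge\min\{s,\pi-s\}$ for all real $s$,
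$$d_{i+1}\ge\min\{d_i+\phi_i-\Delta,\ \pi/2-2\Delta\}.$$
By induction, $d_i\ge\pi/2-2\Delta+\arctan(i\Delta)-i\Delta$. In particular, $d_m\ge\arctan(\pi/2)-2\Delta$. At the end of the stage,
$$|\mathbf n_\perp^\top\boldsymbol\zeta_m|=R\sqrt{1+\pi^2/4}\,\sin d_m\ge\pi R/2-4R\Delta. \tag{23}$$

*Stage 3.* Return radially to radius $R$ in finitely many steps of length at most $R\Delta$.

*Conclusion.* Let $\mathbf f=\dot{\mathbf e}+k\mathbf e$, and suppose $\limsup\|\mathbf f\|<S_0$. If $k>0$, the equation $\dot{\mathbf e}=-k\mathbf e+\mathbf f$ gives $\limsup k\|\mathbf e\|<S_0$ and $\limsup\|\dot{\mathbf e}\|<2S_0$. So $k\mathbf e(t_j)$ eventually moves by at most some $\varrho'<\varrho$ per step. The distance $\|\mathbf c_{j+1}-k\mathbf e(t_j)\|$ then falls by at least $\varrho-\varrho'$ per step until it reaches zero, where it stays. Hence $\|\mathbf c_j-k\mathbf e(t_j)\|\le\varrho$ for large $j$. This also holds trivially if $k=0$.

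Finally,
$$f_\perp(t_j)=-\mathbf n_\perp(t_j)^\top\big(\boldsymbol\zeta_j+\mathbf c_j-k\mathbf e(t_j)\big).$$
By (22) and (23), $\|\mathbf f\|>S_0$ at the end of every sufficiently late Stage 2. This is a contradiction.

*Proof of (b).* For small $\epsilon>0$, take a smooth $g\ge0$ supported in $(0,3\tau)$, with $|\dot g|\le Y$ and $g(s)\ge Y(s-\epsilon)$ on $[0,\tau]$. Define recursively $\mathbf w(3j\tau+s)=g(s)\mathbf n_\perp(3j\tau)$ for $s\in[0,3\tau]$. For each $t_*=3j\tau$, the left side of (20) is at least $(\pi/2-1)Y/\Omega^2-\epsilon Y/\Omega$. The claim follows because $(\pi-2)/(\pi+4)>1/7$. ∎

Fix an initial state. For an error signal $\mathbf h$, let $J(\mathbf h)=\inf\sup\limsup\|\mathbf h\|$. The infimum is over causal controllers with $|\omega|\le\Omega$, and the supremum is over references with $\|\dot{\mathbf w}\|\le Y$.

**Corollary 8.** *For $0\le k<\Omega/\pi$,*
$$\frac{\pi Y}{2(\Omega+\pi k)}\le J(\dot{\mathbf e}+k\mathbf e)\le\frac{\pi Y}{2(\Omega-\pi k)}.$$
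*In particular, $J(\dot{\mathbf e})=\pi Y/(2\Omega)$. Moreover,*
$$\frac{Y}{7\Omega^2}\le J(\mathbf e)\le\frac{2\pi^2Y}{\Omega^2},\qquad \frac{\pi Y}{2\Omega}\le J(\boldsymbol\xi)\le(1+o(1))\frac{\pi Y}{\Omega},$$
*where $o(1)\to0$ as $\Omega\to\infty$.*

*Proof.* The lower bounds follow from Theorem 7. For the upper bounds, let $\mu\to0$ in Theorem 4, taking $k=\Omega/(2\pi)$ for $\mathbf e$ and $k=\sqrt\Omega$ for $\boldsymbol\xi$. For $k=0$, use (10) and Lemma 3 with $B\le Y$, whose proofs do not need $k>0$. ∎

By Remark 2, the single tuning $k=\Omega/(2\pi)$, $\mu\le Y/\Omega$ achieves P1.3. This completes the solution of Problem 1.

### B. Lipschitz Feedback

The next result shows that no Lipschitz feedback has the guarantee of Theorem 4.

**Theorem 9.** *Consider any Lipschitz feedback for (1).*

*(a) If $\boldsymbol\xi$ is UUB with bound $b$ for a given reference, then $b\ge\limsup\|\mathbf w\|$.*

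*(b) Fix $V,Y>0$, and suppose solutions exist for all forward time under Assumptions 1 and 2. For every initial state, some smooth reference satisfying these assumptions gives $\limsup\|\dot{\mathbf e}\|\ge V$. If $|\omega|\le\Omega$, it also gives $\limsup\|\mathbf e\|\ge V/(4\Omega)$.*

*Proof.* (a) The initial states $(\mathbf y_{\rm ref}(0),\theta_0,0)$, $\theta_0\in\mathbb S^1$, all have $\|\boldsymbol\xi(0)\|=\|\mathbf w(0)\|$. One time $T$ in Definition 1 serves them all. The flow is a homotopy from the identity of $\mathbb S^1$ to the map $\theta_0\mapsto\theta(t)$, so this map has degree one and is onto. For each $t\ge T$, some $\theta_0$ therefore gives $|w_\perp(t)|=\|\mathbf w(t)\|$. By (19), $b\ge\|\mathbf w(t)\|$.

(b) For $L$ large, take a smooth $g:[0,L]\to[0,V]$ that vanishes near both ends, has $|\dot g|\le Y$, and equals $V$ on an interval $[s_*,s_*+\tau]$. Suppose the reference is defined up to time $jL$. Consider the continuations
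$$\mathbf w(jL+s)=g(s)(\cos\phi,\sin\phi),\qquad \phi\in\mathbb R.$$
The heading at $t_*=jL+s_*$, lifted to $\mathbb R$ from a fixed value at $jL$, is a continuous $2\pi$-periodic function $\Theta(\phi)$. Hence $\phi-\Theta(\phi)=\pi/2$ for some $\phi$, and we select that continuation. Then $\mathbf w=V\mathbf n_\perp(t_*)$ on $[t_*,t_*+\tau]$. Now (19) gives $\|\dot{\mathbf e}(t_*)\|\ge V$. If $|\omega|\le\Omega$, then (20) gives $\max\|\mathbf e\|\ge V/(4\Omega)$ on that interval. Repeat for every $j$. ∎

*Remark 3.* In Theorem 5, $\rho\to0$ as $\Omega\to\infty$ and $\mu\to0$ with $k$ fixed. So for each reference satisfying Assumptions 1 and 2, the infimum of the ultimate bounds of Lipschitz feedbacks is exactly $\limsup\|\mathbf w\|$. If $\mathbf w$ is unbounded, no Lipschitz feedback makes $\boldsymbol\xi$ UUB.

*Remark 4.* Part (b) uses only causality and continuous dependence on $\phi$. It therefore also covers time-varying and dynamic controllers with locally Lipschitz equations, including look-ahead control. Their worst-case errors grow with $V$, whereas the bound (14) does not.

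## VI. Numerical Example

We evaluate the proved bounds for the TurtleBot3 limits quoted in [1]: $v_{\max}=0.26$ m/s, $\Omega=1.82$ rad/s and $a_{\max}=1$ m/s². No simulation is involved. Take $V=0.15$ m/s, $Y=0.03$ m/s², $k=0.1$ s⁻¹ and $\mu=0.002$ m/s. Then $\nu<0.077$ m/s, condition (17) holds, and $S<0.0362$ m/s.

For every such reference, Theorem 6 gives an ultimate velocity error below $0.073$ m/s within all three limits. By Theorem 9, every Lipschitz feedback has a worst case of at least $0.15$ m/s. The position bound of $0.37$ m is conservative here, and is larger than the look-ahead value $V/\Omega$. Our constants establish an advantage in position over all Lipschitz feedbacks with $|\omega|\le\Omega$ once $V>8\pi^2Y/\Omega$, using the tuning of Remark 2.

## VII. CONCLUSION

A constrained DFL-QP with one bit of memory makes the unicycle tracking error UUB from every state, for every $C^2$ reference of bounded acceleration, under any turning-rate limit. With suitable parameters, its ultimate bounds have the optimal worst-case order, and the leading constant is sharp for the filtered error. With the gear frozen and the reference speed bounded, the same QP solves the Lipschitz problem of [1] without a deadlock assumption. The exact constants for $\mathbf e$ and for $\boldsymbol\xi$ remain open.

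## References

[1] H. Tariq, U. Ali, and A. Akhtar, "A relaxed quadratic-program-based framework for trajectory tracking of unicycle robots with singularity avoidance," arXiv:2606.23355, 2026.

[2] G. Oriolo, A. De Luca, and M. Vendittelli, "WMR control via dynamic feedback linearization: design, implementation, and experimental validation," *IEEE Trans. Control Syst. Technol.*, vol. 10, no. 6, pp. 835–852, 2002.

[3] Z.-P. Jiang and H. Nijmeijer, "Tracking control of mobile robots: a case study in backstepping," *Automatica*, vol. 33, no. 7, 1997.

[4] C. Ferrin, G. Droge, and R. Christensen, "Zero-error tracking for autonomous vehicles through epsilon-trajectory generation," arXiv:2007.10441, 2020.

[5] D. A. Lizárraga, "Obstructions to the existence of universal stabilizers for smooth control systems," *Math. Control Signals Syst.*, vol. 16, 2004.

[6] R. Olfati-Saber, "Near-identity diffeomorphisms and exponential ε-tracking and ε-stabilization of first-order nonholonomic SE(2) vehicles," in *Proc. American Control Conf.*, 2002.

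[7] A. P. Aguiar and J. P. Hespanha, "Position tracking of underactuated vehicles," in *Proc. American Control Conf.*, 2003.

[8] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: the transverse function approach," *IEEE Trans. Autom. Control*, vol. 48, no. 9, 2003.

[9] A. Borisevich, "Tracking through decoupling singularities: a singularity-robust homotopy-continuation extension of feedback linearization," arXiv:2607.10436, 2026.

[10] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking with pivoted unidirectional actuation," arXiv:2604.05979, 2026.

[11] Y. Nakamura and H. Hanafusa, "Inverse kinematic solutions with singularity robustness for robot manipulator control," *J. Dyn. Syst. Meas. Control*, vol. 108, no. 3, 1986.

[12] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, no. 11, 2011.

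[13] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.

[14] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, no. 1, 2000.

[15] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
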